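# When Feedback Arrives Late but in Order: Greedy Social Ad Sequencing Remains 1/2-Competitive

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that sequences social ads must serve each new user while the cascades of earlier users are still unreported. Under the independent cascade model, the greedy policy is known to be $1/2$-competitive with no feedback and with full feedback. In between, Tang (2018) proved the ratio $\alpha/(\alpha+1)$, where $\alpha$ can be exponentially small. We show that the ratio remains $1/2$, against the best offline policy with the same feedback, whenever no cascade is reported at a node ahead of one that started earlier. This condition covers fixed delays, batches and attribution windows on every network. The ratio is optimal, and without the condition no online policy attains it. The theorem does not follow from adaptive submodularity: for general adaptive submodular objectives, the optimal ratio under a delay of $d$ arrivals is exactly $1/(d+2)$. For cascades that are observed hop by hop and travel at most $D$ hops, we give a policy with ratio $1/(2+\lfloor D/2\rfloor)$.

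## Introduction

A shared ad keeps spreading after the user who shared it has left. The platform usually learns the outcome only after it has served many more users, so each decision is made with several cascades pending.

Tang (2018) formulated this setting as the social ad sequencing problem. He showed that the greedy policy is $1/2$-competitive in the two extreme cases, where the platform observes nothing or everything. For partial feedback he proved the ratio $\alpha/(\alpha+1)$. Here $\alpha$ is the smallest probability, over all arrivals, that the pending cascades influence nobody else. One pending user with 100 followers, each influenced with probability $1/2$, already gives $\alpha\le 2^{-100}$. This leaves open whether delay really hurts.

The difficulty is that a late report can raise the value of an ad. If a pending cascade is likely to reach a user, then seeding her looks useless, and it becomes valuable again once the cascade is reported to have failed. Adaptive submodularity is lost, and the usual analysis goes with it.

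We show that the greedy guarantee survives delays of any length, provided that reports arrive in order. Our contributions are as follows.

- If cascades do not overtake one another, greedy is $1/2$-competitive against the best offline policy with the same feedback (Theorem 1). This holds for every network and every monotone submodular revenue, including revenue capped by budgets.
- If cascades are observed hop by hop, overtaking can occur. For additive revenue and at most one arrival per step, we give a policy with ratio $1/(2+\lfloor D/2\rfloor)$, where $D$ bounds the depth of a cascade (Theorem 2).
- Order is necessary. When each cascade is reported in one piece, greedy is $1/2$-competitive if and only if reports reach the platform in order (Theorem 3). With overtaking, no online policy attains $1/2$ (Theorem 4).
- The structure of cascades is also necessary. For general adaptive submodular objectives with a delay of $d$ arrivals, the optimal ratio is exactly $1/(d+2)$ (Theorem 5).

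The main idea is to let the optimal policy run in a second realization of the network. It copies greedy's edges where greedy came first and uses independent edges elsewhere. Without overtaking, the optimal policy then learns nothing about greedy's pending cascades.

## Related Work

The scanning model is due to Aggarwal et al. (2008) and Kempe and Mahdian (2008). The propagation model is that of Kempe, Kleinberg, and Tardos (2003). Golovin and Krause (2011a; 2011b) developed adaptive submodularity, on which the full-feedback guarantee rests.

Partial feedback in influence maximization was studied by Yuan and Tang (2017), Tang (2018), and Tong and Wang (2022). Their guarantees depend on a parameter measuring how much of the diffusion is unresolved. Constant ratios are known for special schedules under a cardinality constraint, including equal batches (Huang et al. 2020) and one-hop feedback (Peng and Chen 2019).

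Udwani (2024) proved that greedy is $1/2$-competitive even without feedback when different actions have independent outcomes. Cascades share edges, so that result does not apply. Indeed, feedback can be worth more than a factor of two in influence maximization (de Azevedo and Hennebelle 2026). To our knowledge, the ratio $1/2$ was not known for overlapping delays.

Comparing a myopic policy with an optimal one through a coupling goes back at least to Chan and Farias (2009). Hybrids of two independent realizations appear in O'Donnell et al. (2005) and Peng and Chen (2019). Our coupling belongs to this family. What is new is the rule that assigns each node to one of the two realizations, and its interaction with the order of reports.

## Ad Sequencing Model and Feedback Model

### Advertisements

Let $\mathcal A$ be the set of ads and $U$ the set of users. A pair $(i,v)$ stands for an engagement of user $v$ with ad $i$. A set $X$ of engagements earns
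$$\rho(X)=\sum_{i\in\mathcal A}\rho_i(\{v:(i,v)\in X\}),$$
where each $\rho_i$ is monotone and submodular with $\rho_i(\emptyset)=0$. Examples are a fixed price per engagement, with or without a budget. We write $\rho(X\mid Y)=\rho(X\cup Y)-\rho(Y)$.

### Ad Scanning Process

Users $u_1,\dots,u_n$ arrive at times $\tau_1<\dots<\tau_n$. Arrival $t$ reveals a set $\Sigma_t$ of candidate sequences, and the platform selects one. The user scans it from the top. She shares ad $i$ with probability $q_i(u_t)$ and, independently, reads on with probability $c_i(u_t)$.

### Propagation Model

Each ad spreads in its own known diffusion graph, whose edges are independently live. We combine these graphs into one graph $G$ on $\mathcal A\times U$. For each arrival $t$ and each $\sigma\in\Sigma_t$, we add a *source* node $\sigma$, which earns nothing. Its live edges lead to the pairs $(i,u_t)$ that $u_t$ shares when shown $\sigma$.

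Let $L(y)$ be the random set of live out-neighbors of node $y$. We call $L$ the *realization*. Our analysis uses only one property: **the sets $L(y)$ are independent across nodes.** Let $R_L(S)$ be the set of nodes reachable from the sources $S$ along live edges.

### Feedback Model

A *route* is a simple path in $G$ that starts at a source. It belongs to the arrival that offers this source.

**Definition 1 (Timetable)** *A timetable gives each route $P$ of arrival $t$ a report time $r(P)\in[\tau_t,\infty]$, such that no prefix of $P$ has a later report time than $P$. If the source of $P$ is selected and $P$ is live, then at time $r(P)$ the platform learns $L(y)$, where $y$ is the last node of $P$.*

Let $\Psi_t$ be what the platform has learned strictly before $\tau_t$. Since prefixes are reported no later, $\Psi_t$ determines which routes with a selected source and $r(P)<\tau_t$ are live. Conditioned on $\Psi_t$, the unreported sets $L(y)$ are independent and keep their original distributions.

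Two kinds of timetable are of particular interest.

- With *complete reports*, all routes of arrival $t$ have the same report time $r_t$. A *delay of $d$ arrivals* means $r_t=\tau_{t+d}$, with $r_t=\infty$ if $t+d>n$. The case $d=0$ is full feedback.
- With *hop-by-hop reports*, the arrival times are integers and $r(P)=\tau_t+|P|$, where $|P|$ is the number of edges.

**Definition 2 (No Overtaking)** *A timetable has no overtaking if $r(P)\le r(P')$ whenever $P$ and $P'$ end at the same node and $P$ belongs to an earlier arrival than $P'$.*

On every network, this holds for complete reports with $r_1\le\dots\le r_n$, which include fixed delays and arbitrary batches. It also holds when shares are seen at once and each ad's cascade is reported after a window specific to that ad. For hop-by-hop reports, it holds on layered networks, where all routes to a given node have the same length.

## Problem Statement

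A policy selects $s_t\in\Sigma_t$ on the basis of $\Psi_t$. Let $S_t=\{s_1,\dots,s_t\}$. The policy earns $\mathbb E\,\rho(R_L(S_n))$, whether or not its cascades are ever reported.

An *online* policy does not know future arrivals. The benchmark $\mathrm{OPT}$ is the revenue of the best *offline* policy. It knows all arrivals and the timetable in advance, serves the users in the same order, and receives reports on its own cascades under the same timetable. We may take this policy $\pi^*$ to be deterministic. An online policy with revenue $\mathrm{ALG}$ is *$\beta$-competitive* if $\mathrm{ALG}\ge\beta\,\mathrm{OPT}$ on every instance.

## Ad Sequencing without Overtaking

### Algorithm Design

We analyze the greedy policy of Tang (2018). Let $B_t=R_L(S_t)$ be the set that the first $t$ selections eventually influence, and define
$$\Delta(\sigma\mid\Psi_t)=\mathbb E\big[\rho(R_L(\sigma)\mid B_{t-1})\ \big|\ \Psi_t\big].$$
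The expectation accounts for all pending cascades.

> **Algorithm 1** Greedy Ad Sequencing
>
> 1. At arrival $t$, compute for each ad $i$ the expected marginal revenue $\Delta_i$ of $u_t$ sharing $i$, given $\Psi_t$.
> 2. Select $s_t\in\Sigma_t$ maximizing $\Delta(\sigma\mid\Psi_t)=\sum_i \Pr[u_t\text{ shares }i\text{ under }\sigma]\,\Delta_i$.

The policy does not need to know the timetable. Line 1 can be estimated by sampling the unreported edges. When $\Sigma_t$ consists of all sequences up to a given length, Line 2 is solved by the dynamic program of Kempe and Mahdian (2008). By telescoping,
$$\mathrm{ALG}=\sum_t\mathbb E\,\Delta(s_t\mid\Psi_t).\tag{1}$$

### Performance Analysis

Algorithm 1 runs on $L$. Let $H$ be an independent copy of $L$. We build a third realization $\tilde L$, on which $\pi^*$ runs. Initially no node has an $\tilde L$-value. Stage $t=1,\dots,n$ has three parts.

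1. The policy $\pi^*$ selects $o_t$, using the reports that $o_1,\dots,o_{t-1}$ generate in $\tilde L$ before time $\tau_t$.
2. We explore the whole cascade of $o_t$ in $\tilde L$. When it meets a node $y$ with no value yet, we set $\tilde L(y)=H(y)$.
3. We explore the whole cascade of $s_t$ in $L$. When it meets a node $y$ with no value yet, we set $\tilde L(y)=L(y)$.

Nodes left over after stage $n$ take their values from $H$. Let $A_t=R_{\tilde L}(\{o_1,\dots,o_t\})$. After stage $t$, the nodes with values are exactly those of $A_t\cup B_t$. In particular, part 1 of the next stage is well defined.

**Lemma 1** *For every timetable,*
$$\mathrm{OPT}\le\mathrm{ALG}+\sum_t\mathbb E\,\rho(R_L(o_t)\mid B_{t-1}).$$

*Proof:* The construction reads coordinates of $L$ and $H$ one at a time, and the next coordinate is determined by those already read. Each node receives its value from a coordinate that has not been read before. Given the past, that value has the distribution of $L(y)$. Hence $\tilde L$ has the same product distribution as $L$, and $\mathrm{OPT}=\mathbb E\,\rho(A_n)$.

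Let $K_t=A_{t-1}\cup B_{t-1}$. This set is closed under $\tilde L$-live edges. A node of $A_{t-1}$ has its successors in $A_{t-1}$. A node of $B_{t-1}\setminus A_{t-1}$ took its value from $L$, so its successors lie in $B_{t-1}$.

It follows that $C_t=A_t\setminus K_t$ is the set of nodes reachable from $o_t$ by $H$-live paths that avoid $K_t$. Since $A_n\subseteq B_n\cup C_1\cup\dots\cup C_n$, monotonicity and submodularity give
$$\rho(A_n)\le\rho(B_n)+\sum_t\rho(C_t\mid B_{t-1}).\tag{2}$$

Now condition on everything read before stage $t$. This fixes $o_t$, $K_t$ and $B_{t-1}$. Outside $K_t$, neither $H$ nor $L$ has been read. So $C_t$ has the same conditional distribution as the set reachable from $o_t$ by $L$-live paths that avoid $K_t$. The latter set is contained in $R_L(o_t)$. Therefore
$$\mathbb E\,\rho(C_t\mid B_{t-1})\le\mathbb E\,\rho(R_L(o_t)\mid B_{t-1}).$$
Taking expectations in (2) completes the proof. □

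Lemma 1 alone is not enough. If $o_t$ depended on edges of $L$ that greedy has not seen, it could be worth more than greedy's best choice. The next lemma rules this out.

**Lemma 2** *If the timetable has no overtaking, then $o_t$ is a function of $(\Psi_t,H)$.*

*Proof:* Fix $t$, and call a route *early* if its report time is less than $\tau_t$. We show by induction on $j<t$ that $(\Psi_t,H)$ determines

- the selection $o_j$,
- which early routes from $o_j$ are $\tilde L$-live, and
- the $\tilde L$-value at the end of each such live route.

Assume this for all indices below $j$. The reports that $\pi^*$ has at arrival $j$ come from early routes of those indices, so $o_j$ is determined.

We treat the early routes $P$ from $o_j$ in order of length. The proper prefixes of $P$ are early, so we already know whether $P$ is live. Suppose that it is, and let $y$ be its last node.

Since there is no overtaking, *every* route to $y$ from an arrival $j'<j$ is early. For each such $j'$, the induction hypothesis tells us whether the cascade of $o_{j'}$ reaches $y$ in $\tilde L$. Likewise, $\Psi_t$ tells us whether the cascade of $s_{j'}$ reaches $y$ in $L$. We therefore know the first cascade to reach $y$ in the list
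$$o_1,\ s_1,\ \dots,\ o_{j-1},\ s_{j-1},\ o_j.$$
If it belongs to $\pi^*$, then $\tilde L(y)=H(y)$. If it belongs to greedy, then $\tilde L(y)=L(y)$. In that case greedy reaches $y$ along a live early route, so $L(y)$ is part of $\Psi_t$. Either way, $\tilde L(y)$ is determined.

This completes the induction. It follows that all reports available to $\pi^*$ at arrival $t$ are determined, and so is $o_t$. □

**Theorem 1** *If the timetable has no overtaking, Algorithm 1 is $1/2$-competitive.*

*Proof:* The observation $\Psi_t$ is a function of $L$, and $H$ is independent of $L$. By Lemma 2, $o_t$ is conditionally independent of $L$ given $\Psi_t$. Hence
$$\mathbb E\,\rho(R_L(o_t)\mid B_{t-1})=\mathbb E\,\Delta(o_t\mid\Psi_t)\le\mathbb E\,\Delta(s_t\mid\Psi_t).\tag{3}$$
Lemma 1 and (1) now give $\mathrm{OPT}\le2\,\mathrm{ALG}$. □

The proof has three further consequences.

*Estimation error.* Suppose that sampling makes each choice suboptimal by at most $\varepsilon$ in expectation. We condition on the sampling bits and add $\varepsilon$ to the right side of (3). This gives $\mathrm{ALG}\ge(\mathrm{OPT}-n\varepsilon)/2$.

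*A faster benchmark.* Lemma 2 needs greedy's reports only for arrivals strictly before $j$. So greedy with a delay of $d\ge1$ arrivals is $1/2$-competitive even against the optimum with delay $d-1$. In particular, greedy with a delay of one arrival earns half of the full-feedback optimum.

*Influence maximization.* Let each of $k$ arrivals offer one source for every node of a network. Then greedy is a $1/2$-approximation for adaptive influence maximization with $k$ seeds, under any schedule of complete reports that arrive in order. The comparison is again with the best policy for that schedule.

## Ad Sequencing with Overtaking

We now consider hop-by-hop reports on an arbitrary network. A new cascade may start next to a node that an older cascade reaches much later. In this section revenue is additive, so $\rho(X)=\sum_{y\in X}w(y)$ for weights $w\ge0$.

### Algorithm Design

Our policy credits a sequence for every node that it reaches *first*, even if an older cascade would get there eventually. Let $T_L(S,y)$ be the earliest report time of an $L$-live route from $S$ to $y$, or $\infty$ if there is none. For $\sigma\in\Sigma_t$, define
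$$W_t(\sigma)=\{y:T_L(\sigma,y)<T_L(S_{t-1},y)\},\qquad \Lambda(\sigma\mid\Psi_t)=\mathbb E[\rho(W_t(\sigma))\mid\Psi_t].$$

> **Algorithm 2** First-Report Ad Sequencing
>
> 1. At arrival $t$, compute for each ad $i$ the expected weight $\Lambda_i$ of the nodes reached first if $u_t$ shares $i$, given $\Psi_t$.
> 2. Select $s_t\in\Sigma_t$ maximizing $\Lambda(\sigma\mid\Psi_t)=\sum_i\Pr[u_t\text{ shares }i\text{ under }\sigma]\,\Lambda_i$.

Both lines can be implemented as in Algorithm 1.

### Performance Analysis

We first compare $W_t(\sigma)$ with a cascade that uses independent edges. Let $H'$ be an independent copy of $L$. Call a route *leading* if each of its prefixes $P$, ending at $y$, satisfies $r(P)<T_L(S_{t-1},y)$. Let $W'_t(\sigma)$ be the set of endpoints of $H'$-live leading routes from $\sigma$.

**Lemma 3** *For every $\sigma\in\Sigma_t$, we have $\mathbb E[\rho(W'_t(\sigma))\mid\Psi_t]\le\Lambda(\sigma\mid\Psi_t)$.*

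*Proof:* We build a realization $L'$ by letting the cascades of $S_{t-1}$ and $\sigma$ spread together in time order. A node takes its value from $H'$ if $\sigma$ reaches it strictly first, and from $L$ otherwise. Nodes reported before $\tau_t$ keep their $L$-values, and every other node receives a value not read before. Thus, given $\Psi_t$, the realizations $L'$ and $L$ have the same distribution. The nodes with $H'$-values are exactly the set $W_t(\sigma)$ computed in $L'$.

Suppose that a node $y$ is reached at time $T$ and takes its value from $L$. A fastest route from $S_{t-1}$ to $y$ then contains only nodes with $L$-values, since otherwise $\sigma$ would reach $y$ strictly first. Hence $T_L(S_{t-1},y)\le T$.

Now follow an $H'$-live leading route from $\sigma$. If all nodes before $y$ on it have $H'$-values, then $y$ is reached before time $T_L(S_{t-1},y)$. By the previous paragraph, $y$ also has an $H'$-value. By induction, $W'_t(\sigma)$ is contained in $W_t(\sigma)$ computed in $L'$. □

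For $y\in B_n$, consider the first arrival whose cascade reaches $y$. Let $h(y)$ be the live distance from the sharing user of that arrival to $y$.

**Theorem 2** *With hop-by-hop reports and additive revenue, Algorithm 2 satisfies*
$$\mathrm{OPT}\le\mathbb E\sum_{y\in B_n}w(y)\big(2+\lfloor h(y)/2\rfloor\big).$$
*In particular, if no cascade travels more than $D$ hops, it is $1/(2+\lfloor D/2\rfloor)$-competitive.*

*Proof:* We couple the two policies in time order. Algorithm 2 runs on $L$ and $\pi^*$ runs on $\tilde L$. When a node $y$ is first reported to either policy, we set $\tilde L(y)=L(y)$ if it is reported to Algorithm 2 at that time. Otherwise we set $\tilde L(y)=H(y)$. Nodes never reported take their values from $H$.

As in Lemma 1, $\tilde L$ has the distribution of $L$. By construction, $o_t$ is a function of $(\Psi_t,H)$.

Let $C$ be the set of nodes reported to $\pi^*$ strictly before they are reported to Algorithm 2. Every other node reached by $\pi^*$ lies in $B_n$. For each $y\in C$, fix a fastest $\tilde L$-live route $P$ from the selections of $\pi^*$ to $y$. Put $y$ in $C_t$ if $P$ starts at $o_t$.

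Every node of $P$ lies in $C$. Indeed, a node of $P$ outside $C$ has its $L$-value and is reported to Algorithm 2 no later than to $\pi^*$. Its successor on $P$ is then also outside $C$, and so on up to $y$. Therefore $P$ is $H$-live and leading, and none of its $H$-values was read before $\tau_t$.

Condition on everything read before $\tau_t$, which fixes $\Psi_t$ and $o_t$. Form $H'$ from $H$ by resampling the coordinates already read. Under this conditioning, $H'$ is an independent realization with the original distribution, and $L$ has its distribution given $\Psi_t$. Moreover, $C_t\subseteq W'_t(o_t)$. By Lemma 3 and the choice of $s_t$,
$$\mathbb E\,\rho(C_t)\le\mathbb E\,\Lambda(o_t\mid\Psi_t)\le\mathbb E\,\rho(W_t(s_t)).$$
Summing over $t$ gives
$$\mathrm{OPT}\le\mathbb E\,\rho(B_n)+\sum_t\mathbb E\,\rho(W_t(s_t)).$$

It remains to count the arrivals $t$ with $y\in W_t(s_t)$. The first of them reaches $y$ at distance $h(y)$. Each subsequent one starts at least one step later and reports $y$ at least one step earlier. Its distance is therefore smaller by at least two. So there are at most $1+\lfloor h(y)/2\rfloor$ such arrivals. □

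## Performance Limits

Our first two lower bounds use *hub ads*. The graph of such an ad has a hub with one edge, live with probability $p$, to a target. Only the target earns revenue, namely one unit. An *ordinary* user has a sure edge to the hub, and a *direct* user has a sure edge to the target. Users share every ad shown and never stop scanning. If all engagements must earn the same price, we give each target many sure followers, which changes the ratios by an arbitrarily small amount.

### Greedy Needs Reports in Order

**Theorem 3** *Fix a timetable of complete reports. Algorithm 1 is $1/2$-competitive on all instances with this timetable if and only if there are no arrivals $t<t'<t''$ with $r_{t'}<\tau_{t''}\le r_t$.*

*Proof:* Round each $r_t$ down to the nearest arrival time. This changes no observation. If there is no such triple, the rounded times are nondecreasing and Theorem 1 applies.

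Otherwise, take four hub ads with $p=3/4$, and let all other arrivals be worthless.

- Ordinary user $u_t$ can be shown all four ads, or a separate ad worth $3-\varepsilon$.
- Ordinary user $u_{t'}$ can be shown all four ads, or a separate ad worth $\varepsilon$.
- Direct user $u_{t''}$ can be shown any one of the four ads.

Greedy shows the four ads to $u_t$ and the separate ad to $u_{t'}$. At $t''$ it has no report on the hubs, so it gains $1/4$. Its total is $3.25+\varepsilon$.

An offline policy shows the separate ad to $u_t$ and the four ads to $u_{t'}$. At $t''$ it selects an ad whose hub edge was blocked, if there is one. It earns $6-\varepsilon+1-(3/4)^4>6.68-\varepsilon$. For small $\varepsilon$, the ratio is below $0.49$. □

### Every Policy Needs Reports in Order

Part (a) below is the familiar barrier for online coverage, and we do not claim it as new. Kapralov, Post, and Vondrák (2013) proved it for efficient algorithms unless NP = RP. Abdi et al. (2026) describe related unconditional instances due to Udwani and Wajc. We give a proof because part (b) builds on it. It combines the triangular instance of Karp, Vazirani, and Vazirani (1990) with the partition systems of Feige (1998).

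**Theorem 4** *The following hold for randomized online policies with unlimited computation.*

*(a) For every $\varepsilon>0$, no policy is $(1/2+\varepsilon)$-competitive, whatever feedback it receives.*

*(b) If each arrival is reported either at once or never, no policy is $(1/2-10^{-9})$-competitive. The same holds for hop-by-hop reports.*

*Proof:* (a) Take integers $m,k,b$. Let $\Theta$ be the disjoint union of sets $\Theta_1,\dots,\Theta_m$ of size $b^k$, and let $Z=[k]^{\Theta}$. There are $m$ *campaigns*, and campaign $a$ has one hub ad $(a,z)$ for each $z\in Z$. Let $\sigma(a,\theta,\ell)$ list all ads $(a,z)$ with $z_\theta=\ell$.

Ordinary users arrive in $m$ phases of $k$ users each. For phase $j$, draw nested sets
$$\Theta_j=\Theta_j^1\supset\dots\supset\Theta_j^k,$$
each a uniformly random $1/b$ fraction of the previous one. The $\ell$-th user of the phase offers $\sigma(a,\theta,\ell)$ for every remaining campaign $a$ and every $\theta\in\Theta_j^\ell$. After each phase, a uniformly random remaining campaign is dropped.

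In phase $j$, an offline policy uses the campaign about to be dropped and one fixed $\theta\in\Theta_j^k$. It reaches every hub and earns $pm|Z|$.

For an online policy, the index $\theta$ chosen for one user is offered to the next with probability at most $1/b$. So all chosen indices are distinct, except with probability at most $mk/b$. When they are distinct, a campaign that receives $N$ sequences has exactly a fraction $1-(1-1/k)^N$ of its hubs reached.

A sequence selected in phase $j'\le j$ belongs to the $j$-th dropped campaign with probability $1/(m-j'+1)$. For $j<m$, that campaign therefore receives at most $k\ln\frac{m}{m-j}$ sequences in expectation. Let $x_j$ be the expected fraction of its hubs that are reached. By Jensen's inequality,
$$x_j\le j/m+\delta,\tag{4}$$
where $\delta$ can be made arbitrarily small by taking first $k$ and then $b$ large. The bound is trivial for $j=m$. The online revenue is at most $p|Z|\sum_jx_j$, so the ratio is at most $1/2+1/(2m)+\delta$.

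(b) Set $p=0.9$ and $\eta=10^{-4}$, and let $m$ and $k$ be multiples of $10^4$. Use the instance above, with none of its arrivals ever reported. Let $Y$ be the set of ads in the last $\eta m$ campaigns dropped.

We append $\eta|Y|$ rounds whose arrivals are reported at once. Each round draws 400 distinct ads uniformly from $Y$ and splits them randomly into 20 groups of 20. First, an ordinary user can be shown any one group. We call this a *probe*. Then a direct user can be shown a single ad from one uniformly random group.

The offline policy probes the right group and selects a new ad whose hub edge is blocked. This fails only if all 20 edges are live or the group contains an ad selected in an earlier round. So it gains at least $1-0.9^{20}-20\eta>0.876$ per round.

For the online policy, let $\mu$ be the expected fraction of hubs in $Y$ that the phases left unreached. A probe gains at most $400\mu$ in expectation. The direct user gains at most one, and we consider three exceptional events for her group:

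- It is the group just probed, which has probability $0.05$.
- It contains a hub left unreached by the phases, which has probability at most $20\mu$.
- It contains an ad probed in an earlier round, which has probability at most $400\eta=0.04$.

Outside these events, every offered ad has its hub reached and its hub edge unobserved, so the expected gain is at most $0.1$. The online revenue is therefore at most
$$0.9|Z|\sum_jx_j+\eta|Y|\,(0.19+420\mu).$$

Here $\mu$ is the average of $1-x_j$ over the last $\eta m$ indices. Since $420\eta<0.9$, the expression increases in every $x_j$. We may thus substitute the bounds (4), for which $\mu\le\eta$. As $m\to\infty$ and $\delta\to0$, the ratio is at most
$$\frac{0.45+0.232\,\eta^2}{0.9+0.876\,\eta^2}<\frac12-10^{-9}.$$

For hop-by-hop reports, space the arrivals four steps apart. Connect the users of the phases to the hubs by sure paths that outlast all arrivals. The same analysis then applies. □

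We have not optimized the constant in (b). Its purpose is to show that no change of policy removes the hypothesis of Theorem 1.

### General Adaptive Submodular Objectives

Tang (2018) points out that his analysis applies to adaptive submodular problems in general. We determine the exact effect of delay in that generality.

Arrival $t$ now offers a set $\Sigma_t$ of items with random, possibly correlated, states. The state of $s_t$ is revealed just after arrival $t+d$. Let $\Delta_f(e\mid\psi)$ be the expected gain in the objective $f$ from adding $e$ to the items observed in $\psi$. We assume that $f(\emptyset)=0$ and that $f$ is adaptive monotone and adaptive submodular. That is, $\Delta_f(e\mid\psi)$ is nonnegative and does not increase when $\psi$ is extended. Greedy selects an item $e\in\Sigma_t$ maximizing $\mathbb E[f(S_{t-1}\cup\{e\})\mid\Psi_t]$.

**Theorem 5** *In this setting, greedy is $1/(d+2)$-competitive. For every $\varepsilon>0$, no randomized online policy is $(1/(d+2)+\varepsilon)$-competitive against the offline optimum with the same delay.*

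*Proof:* Let $F_t=\mathbb E f(S_t)$, with $S_t=\emptyset$ for $t\le0$. Run the optimal policy after greedy, as in Golovin and Krause (2011a). By adaptive monotonicity, the union of their selections is worth at least $\mathrm{OPT}$. By adaptive submodularity, the item that the optimal policy takes from $\Sigma_t$ adds at most $\max_{e\in\Sigma_t}\Delta_f(e\mid\Psi_t)$ in expectation. Hence
$$\mathrm{OPT}\le F_n+\sum_t\mathbb E\max_{e\in\Sigma_t}\Delta_f(e\mid\Psi_t).$$
Adaptive monotonicity also gives
$$\Delta_f(e\mid\Psi_t)\le\mathbb E[f(S_{t-1}\cup\{e\})-f(S_{t-d-1})\mid\Psi_t].$$
Greedy maximizes the right side, so the $t$-th term of the sum is at most $F_t-F_{t-d-1}$. These terms add up to at most $(d+1)F_n$, which proves the first claim.

For the second claim, we adapt the idea of hidden classes of geometric sizes from Esfandiari, Karbasi, and Mirrokni (2021). A *block* has colors $1,\dots,d+2$ and three kinds of items.

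- Each *hidden* item independently has color $c$ with probability proportional to $\delta^c$.
- One *public* item has color 1.
- One *key* has no color.

The state of a colored item gives its color and lists all items of the block with that color. The state of the key gives all colors in the block. We take $K$ independent blocks with disjoint colors, and $f$ counts the distinct colors selected.

Any observation $\psi$ determines whether the color of an item is among the colors already selected. Thus $\Delta_f(e\mid\psi)\in\{0,1\}$, and it never increases. So $f$ is adaptive monotone and adaptive submodular.

The first arrival offers the $K$ keys, and $d$ worthless arrivals follow. Then one block is drawn uniformly at random. Each of the next $d+1$ arrivals offers its own $M$ hidden items from this block. The last arrival offers the block's public item.

The offline policy selects the right key and learns all colors in time. If $M$ is large, then with probability close to one every arrival with hidden items offers every color. The policy collects colors $2,\dots,d+2$ and then color 1.

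An online policy has the right key with probability $1/K$. Without it, the policy selects all $d+1$ hidden items before seeing any state in the block. Each has color 1 with probability at least $1-\delta$. Its revenue is therefore at most $1+(d+1)\delta+(d+2)/K$. Letting $\delta\to0$, $K\to\infty$ and then $M\to\infty$ completes the proof. □

## Conclusion

We have shown that greedy ad sequencing keeps the optimal ratio $1/2$ under delays of any length, provided that cascades do not overtake one another. Both the order of reports and the structure of cascades are needed for this guarantee.

Our benchmark receives the same feedback as the online policy, so the results do not bound the revenue lost relative to instant feedback, except for a delay of one arrival. We also do not determine the optimal ratio under arbitrary overtaking. Theorem 4 places it strictly below $1/2$, while the guarantee of Theorem 2 weakens as cascades get deeper.
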